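\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[titletoc,title]{appendix}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Nor}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}

\title{Data carving when the selection rule is anonymous but unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We show that data carving does not require a description of the selection
rule, provided that many problems are analyzed in parallel and that the rule
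is anonymous, i.e., that it uses the data of these problems but not their
identities. Consider $N$ independent Gaussian problems of fixed dimension and
common known covariance, where a fraction $\delta$ of the data is used for
selection. We construct confidence intervals that have exact conditional
coverage under every anonymous rule and that are never longer than
sample-splitting intervals. If the means stay bounded and the expected number
of selected problems is at least $N^{\gamma}$ for some $\gamma>\delta$, these
intervals agree asymptotically, on average over the selected problems, with
the carved intervals of an oracle who knows the rule. This holds uniformly
over anonymous rules. The exponent $\delta$ cannot be lowered by any procedure
whose endpoints are exact under all such rules.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Sample splitting \citep{cox1975} and data carving \citep{fithian2017} both use
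one part of the data to decide which parameters are of interest. Splitting
then discards that part, while carving keeps it and conditions on the
decision. \cite{kl2024} proved that, for Gaussian data, the carved interval is
always shorter than the split interval, and that the same holds for selection
with a randomized response \citep{tian2018}. Their bound does not depend on
the selection event. The interval does: To compute it, one must know what
would have been selected on data that were not observed. This knowledge is
unavailable if the decision was made by a committee, by informal exploration
or by an undisclosed algorithm. Splitting needs no such knowledge, which is a
main reason for using it in spite of its inefficiency; cf.
\cite{rasines2023} and \cite{neufeld2026}.

Here we show that the efficiency of carving can be had without this knowledge.
We consider $N$ independent Gaussian problems of fixed dimension and common
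known covariance, which we call units. The selection rule may be randomized
and may couple the units in any way. We only require that it is anonymous,
which can be enforced by hiding the names of the units from whoever selects.
We obtain three results. First, there is an interval that does not involve the
rule, has exact conditional coverage for every $N$, and satisfies the length
bound of \cite{kl2024}. Its endpoints are uniformly most accurate among the
confidence bounds that are exact under all anonymous rules. Second, and this
is our main result, the interval satisfies an oracle inequality that holds for
all anonymous rules and all values of the means. If the means are bounded and
a fraction $\delta$ of the data is used for selection, the inequality shows
that knowing the rule is asymptotically worthless, on average over the
selected units, once their expected number is at least $N^\gamma$ with
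$\gamma>\delta$. Third, this threshold is tight for exact procedures. We
exhibit a rule that selects $N^{\delta-o(1)}$ units on average and under which
every such procedure has, in the limit, at least twice the mean absolute error
of the oracle.

Earlier work on conditional inference without a description of the selection
event mostly follows one of two routes. The first is to run the selection
procedure again on simulated or resampled data; see \cite{liu2023},
\cite{he2026} and \cite{gunsilius2026}. We observe the selection only once.
The second route is to model the rule. In the context of publication bias,
\cite{andrews2019} show that replications identify the publication probability
up to scale, if studies are published independently and their effects are
i.i.d.; they then estimate a selection model and account for the estimation
error by a Bonferroni correction. That second-stage data carry information
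about the rule is thus their observation. We assume neither independent
decisions nor a distribution of effects, and coverage is exact. Our tools also
have precedents. Conditioning on order statistics in order to remove an
unknown weight function goes back at least to \cite{kalbfleisch1978}; see also
\cite{liang2000} and, for inference based on non-uniform permutations,
\cite{berrett2020}. Hiding part of the data in order to permit human
interaction is familiar from \cite{lei2018}. The proof of the oracle
inequality uses a minorization similar to those in the analysis of privacy
amplification by shuffling \citep{balle2019,feldman2021}. To our knowledge,
neither the interval nor the comparison with the oracle has appeared before.

Section~\ref{sec_overview} explains the idea in a screening problem.
Section~\ref{sec_core} contains the three theorems. In
Section~\ref{sec_selective} we relate them to data carving and to randomized
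responses, and Section~\ref{sec_examples} treats screening rules and the
Lasso. Limitations are discussed in Section~\ref{sec_discussion}, and the
proofs are given in the appendix.

\section{Overview and Motivation}
\label{sec_overview}

Suppose that a first experiment yields independent scores
$X_j\sim\Nor(\theta_j,1)$, $j=1,\dots,N$. Someone inspects the sorted list of
scores and marks some entries. Each marked unit is measured again, which gives
an independent $Y_j\sim\Nor(\theta_j,1)$. Sample splitting reports
$Y_j\pm1.96$. If the marked units were known to be those with $X_j>1.64$, we
could instead use the distribution of
$$
S_j~|~X_j>1.64,\qquad\text{where } S_j=X_j+Y_j,
$$
and obtain an interval that is always shorter. But the person may have looked
for a gap in the list, dropped scores that seemed implausibly large, or
stopped when the budget was spent.

Say that units 1 and 2 were marked, and write $p(x)$ for the unknown
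probability of this outcome given $X=x$. With $\phi$ denoting the standard
normal density, the conditional density of $(X,S)$ is proportional to
$$
p(x)\prod_j\phi(x_j)\,\phi(s_j-x_j)\,e^{\theta_js_j}.
$$
We know one thing about $p$: The same two units would have been marked if
their scores had been interchanged. So we condition on the unordered pair
$\{X_1,X_2\}=\{a,b\}$, on the data of the unmarked units, and on $S_2$. The
density of $S_1$ is then proportional to
\begin{equation}\label{eq_two}
e^{\theta_1s}\left[\phi(s-a)\phi(S_2-b)+\phi(s-b)\phi(S_2-a)\right].
\end{equation}
Both $p$ and $\theta_2$ have disappeared, and \eqref{eq_two} gives an exact
interval for $\theta_1$. With only the first summand, this would be the split
interval. The second summand reflects our uncertainty about which score
belongs to unit 1, and it makes the interval strictly shorter.

With many marked units, the bracket in \eqref{eq_two} becomes a sum over all
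ways of assigning the marked scores to them. It is not obvious how much is
gained. We condition on the entire list that the selector saw, the sums $S_j$
partly reveal the assignment, and each unit brings its own unknown mean. Our
main finding is that, if enough units are marked, the gain is asymptotically
all that a complete description of the selector would provide.

The same reasoning applies if each unit is a regression problem, for example
one of many responses regressed on a common design, and if the selector
assigns a model to each response. We then permute the first-stage data among
the responses that received the same model. The next section covers both
scenarios.

\section{Main technical results}
\label{sec_core}

Fix $d\in\mathbb N$ and $\delta\in(0,1)$, and set $r=(1-\delta)/\delta$. Let
\begin{equation}\label{eq_model}
X_j\sim\Nor(\theta_j,I_d),\qquad Y_j\sim\Nor(\theta_j,I_d/r),\qquad
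j=1,\dots,N,
\end{equation}
be independent, with unknown $\theta_j\in\R^d$. Thus $X$ carries the fraction
$\delta$ of the information, and the vectors $S_j=X_j+rY_j$ are sufficient.
Let $\M$ be a finite set of labels (models) with $0\notin\M$, and let a unit
vector $\eta_\ell\in\R^d$ be given for each $\ell\in\M$. A selection rule
produces $\hat m\in(\M\cup\{0\})^N$, where $\hat m_j=0$ means that unit $j$ is
not selected. The rule does not use $Y$, so it is described by the Borel
functions
$$
p_m(x)=\PP(\hat m=m~|~X=x,Y=y).
$$
We call the rule \emph{anonymous} if, for each $m$, the value $p_m(x)$ does
not change when $x_j$ and $x_l$ are interchanged for two units with
$m_j=m_l\neq0$. Write $\PP^m_\theta$ and $\E^m_\theta$ for probability and
expectation conditional on $\{\hat m=m\}$. Whenever we use this notation, the
event is assumed to have positive probability.

Given $\hat m=m$, consider a unit $i$ with $m_i\neq0$. Set $\eta=\eta_{m_i}$
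and $A=\{j:m_j=m_i\}$. The parameter of interest is $\mu_i=\eta'\theta_i$, and
inference is based on $Z_i=\eta'S_i$. For $v\in\R^d$, put
$v^\perp=v-\eta\eta'v$ and $k(v)=\exp(-\|v\|^2/(2r))$. Define two measures on
$\R$ by
\begin{align}
\hat\nu_i(B)&=\sum_\pi\one\{\eta'X_{\pi(i)}\in B\}\,
k(S_i^\perp-X_{\pi(i)}^\perp)\prod_{j\in A\setminus\{i\}}k(S_j-X_{\pi(j)}),
\label{eq_nuhat}\\
\nu^*_i(B)&=\int\one\{\eta'x_i\in B\}\,k(S_i^\perp-x_i^\perp)
\prod_{j\neq i}k(S_j-x_j)\;p_m(x)\,e^{-\|x\|^2/2}\,dx,
\label{eq_nustar}
\end{align}
where $\pi$ runs through the permutations of $A$. Only the second measure
involves the rule. Let $\Phi$ denote the standard normal cumulative
distribution function (c.d.f.). For a non-zero measure $\nu$ on $\R$ whose
Laplace transform is finite everywhere, set
\begin{equation}\label{eq_F}
F^\nu_t(z)=\frac{\int\Phi\left((z-y-rt)/\sqrt r\right)e^{ty}\,\nu(dy)}
{\int e^{ty}\,\nu(dy)}.
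\end{equation}
This is the c.d.f.\ whose density is proportional to
$e^{tz}\int e^{-(z-y)^2/(2r)}\nu(dy)$. Write $\hat F_{i,t}$ and $F^*_{i,t}$
for \eqref{eq_F} with $\nu=\hat\nu_i$ and $\nu=\nu_i^*$, respectively. For
$\alpha\in(0,1)$, let $\hat\mu_{i,\alpha}$ and $\mu^*_{i,\alpha}$ be the
solutions in $t$ of
$$
\hat F_{i,t}(Z_i)=1-\alpha\qquad\text{and}\qquad F^*_{i,t}(Z_i)=1-\alpha,
$$
respectively. They exist, are unique and increase with $\alpha$; see
Proposition~\ref{prop_slope}.

The oracle bound $\mu^*_{i,\alpha}$ is the one prescribed by
\cite{fithian2017}. It conditions only on $\{\hat m=m\}$ and on the sufficient
statistic $(S_{-i},S_i^\perp)$ for the nuisance parameters, where
$S_{-i}=(S_j)_{j\neq i}$. If $d=1$ and a unit is selected when its score falls
into a fixed truncation set, this is the bound studied by \cite{kl2024}.

We call a real-valued statistic $\tilde\mu=\tilde\mu(X,Y)$ a \emph{rule-free
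exact $\alpha$-bound} for $(m,i)$ if
$\PP^m_\theta(\mu_i<\tilde\mu)=\alpha$ for all $\theta$ and all anonymous
rules. The sample-splitting bound $\eta'Y_i+\Phi^{-1}(\alpha)/\sqrt r$ is an
example.

\begin{theorem}\label{th_exact}
In model \eqref{eq_model}, fix an anonymous rule, $\theta$, an outcome $m$, a
unit $i$ with $m_i\neq0$, and $0<\alpha_1<\alpha_2<1$.
\begin{enumerate}[(i)]
\item For each $\alpha\in(0,1)$, $\hat\mu_{i,\alpha}$ is a rule-free exact
$\alpha$-bound, and
$$
\PP^m_\theta\left(\mu_i\in[\hat\mu_{i,\alpha_1},\hat\mu_{i,\alpha_2}]\right)
~=~\alpha_2-\alpha_1.
$$
\item For all values of the data,
$$
\hat\mu_{i,\alpha_2}-\hat\mu_{i,\alpha_1}~\le~
\left(\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1)\right)/\sqrt r.
$$
If $|A|\geq2$, the inequality is almost surely strict.
\item If $\tilde\mu$ is any rule-free exact $\alpha$-bound for $(m,i)$, then
\begin{align*}
\PP^m_\theta(\hat\mu_{i,\alpha}\le t)&~\le~\PP^m_\theta(\tilde\mu\le t)
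\quad\text{for all }t<\mu_i,\\
\PP^m_\theta(\hat\mu_{i,\alpha}>t)&~\le~\PP^m_\theta(\tilde\mu>t)
\quad\text{for all }t>\mu_i.
\end{align*}
\end{enumerate}
\end{theorem}

The right-hand side in (ii) is the length of the split interval. We now
compare with the oracle, both through the endpoints and through the one-sided
$p$-values. For $M>0$, set
$$
\Delta_i=\sup_{|t-\mu_i|\le M}\left|\hat F_{i,t}(Z_i)-F^*_{i,t}(Z_i)\right|.
$$
Let $\hat n$ be the number of selected units. For $q\in\mathbb Z^d$, let $N_q$
be the number of indices $j$ for which $\theta_j$ lies in the cube
$q+[0,1)^d$, and put
$$
b_\varepsilon(\theta)=|\M|\sum_{q\in\mathbb Z^d}N_q^{\delta+\varepsilon}.
$$

\begin{theorem}\label{th_oracle}
Fix $\varepsilon>0$, $M>0$ and $\alpha\in(0,1)$. There is a constant $C$,
depending only on these numbers and on $d$ and $\delta$, such that the
following holds in model \eqref{eq_model} for every $N$, every $\theta$ and
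every anonymous rule:
\begin{align}
\E_\theta\sum_{i:\hat m_i\neq0}\Delta_i
&~\le~C\sqrt{b_\varepsilon(\theta)\,\E_\theta\hat n},\label{eq_oracle_p}\\
\E_\theta\sum_{i:\hat m_i\neq0}
\left(\hat\mu_{i,\alpha}-\mu^*_{i,\alpha}\right)^2
&~\le~\varepsilon\,\E_\theta\hat n+C\,b_\varepsilon(\theta).
\label{eq_oracle_mu}
\end{align}
\end{theorem}

Suppose that $\M$ is fixed and that all means lie in a fixed bounded set. Then
$b_\varepsilon(\theta)=O(N^{\delta+\varepsilon})$. Because $\varepsilon$ is
arbitrary, it follows for each $\gamma>\delta$ that
\begin{equation}\label{eq_limit}
\frac{1}{\E_\theta\hat n}\,\E_\theta\sum_{i:\hat m_i\neq0}
\left(\hat\mu_{i,\alpha}-\mu^*_{i,\alpha}\right)^2~\longrightarrow~0
\qquad\text{as }N\to\infty,
\end{equation}
uniformly over such means and over all anonymous rules with
$\E_\theta\hat n\geq N^\gamma$. In particular, the intervals attain the
average length of the oracle. No smoothness or stability of the rule is
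needed, and individual outcomes $m$ may have arbitrarily small probability.
The gain can be large. If the selector happens to ignore the data, for
instance, the oracle reports the usual full-data interval, whose length is
$\sqrt{1-\delta}$ times that of the split interval.

The exponent $\delta$ is not an artifact of the proof. Write
$e_\alpha=\E|\zeta+\Phi^{-1}(\alpha)|/\sqrt r$, with $\zeta\sim\Nor(0,1)$, for
the mean absolute error of the sample-splitting bound.

\begin{theorem}\label{th_tight}
In model \eqref{eq_model}, let $\theta=0$ and fix $\ell\in\M$ and
$\alpha\in(0,1)$. Consider the rule that sets $\hat m_j=\ell$ if
$$
|\eta_\ell'X_j|~>~\kappa_N=\sqrt{2(1-\delta)\log N}+(\log N)^{1/4},
$$
and $\hat m_j=0$ otherwise. Then $\E_0\hat n=N^{\delta-o(1)}$. For each $N$,
$m$ and $i$ with $m_i\neq0$, let $\tilde\mu_{m,i}$ be any rule-free exact
$\alpha$-bound for $(m,i)$. Then
$$
\liminf_{N\to\infty}
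\frac{\E_0\sum_{i:\hat m_i\neq0}|\tilde\mu_{\hat m,i}-\mu_i|}{\E_0\hat n}
~\geq~e_\alpha,
\qquad
\lim_{N\to\infty}
\frac{\E_0\sum_{i:\hat m_i\neq0}|\mu^*_{i,\alpha}-\mu_i|}{\E_0\hat n}
~=~\frac{e_\alpha}{2}.
$$
\end{theorem}

In this example, the triangle and Cauchy--Schwarz inequalities show that the
left-hand side of \eqref{eq_limit}, with $\tilde\mu_{\hat m,i}$ in place of
$\hat\mu_{i,\alpha}$, has limit inferior at least $e_\alpha^2/4$. Hence no
rule-free exact procedure satisfies \eqref{eq_oracle_mu} for all
$\varepsilon>0$ with a smaller exponent in place of $\delta$.

\begin{remark}[Unrestricted rules]\normalfont
Some restriction on the rule is necessary. If exactness is required under
all rules, anonymous or not, then the proof of Theorem~\ref{th_exact}(iii)
applies with $X$ in place of the statistic $G$ used there. It shows that the
sample-splitting bound is then the most accurate one.
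\end{remark}

\begin{remark}[Computation]\normalfont
The mass that \eqref{eq_nuhat} attaches to $\eta'X_l$ is
$k(S_i^\perp-X_l^\perp)$ times the permanent of the matrix with entries
$k(S_j-X_h)$, $j\in A\setminus\{i\}$, $h\in A\setminus\{l\}$. Permanents of
non-negative matrices admit a fully polynomial randomized approximation scheme
\citep{jerrum2004}, and approximations suffice. If each mass is correct up to
a factor $e^{\pm\varepsilon}$, then the odds $F^\nu_t/(1-F^\nu_t)$ are correct
up to a factor $e^{\pm2\varepsilon}$, so that $F^\nu_t$ changes by at most
$\varepsilon/2$. Coverage therefore changes by at most $\varepsilon$ plus the
failure probability of the algorithm. The length bound is unaffected, because
it holds for every $\nu$.
\end{remark}

\section{Application to selective inference}
\label{sec_selective}

Anonymity can be guaranteed by design. Show the selector the vectors
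$X_1,\dots,X_N$ in a secret, uniformly random order, and translate the labels
back afterwards. Whatever the selector does with this list, the resulting rule
is anonymous. The selector may also be told to which of a few fixed groups
each unit belongs; one then includes the group in the label. It remains to
bring the data into the form \eqref{eq_model}, which we do for $d=1$.

\subsection{Data carving}

Suppose that unit $j$ provides $n$ independent $\Nor(\beta_j,\sigma^2)$
observations with known $\sigma^2$, and that selection uses the mean of the
first $\delta n$ of them. Multiply this mean and the mean of the remaining
observations by $\sqrt{\delta n}/\sigma$ to obtain $X_j$ and $Y_j$. Then
\eqref{eq_model} holds with $\theta_j=\sqrt{\delta n}\,\beta_j/\sigma$. By
Theorem~\ref{th_exact}, the interval for a selected $\beta_i$ has length at
most
$$
\frac{\sigma}{\sqrt{(1-\delta)n}}
\left(\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1)\right).
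$$
Since \eqref{eq_nuhat} involves only selected units, the remaining
observations need not be collected for the others.

\subsection{Selection with a randomized response}
\label{subsec_rand}

Suppose that unit $j$ provides one observation
$V_j\sim\Nor(\beta_j,\sigma^2)$, and that selection uses $V_j+\omega_j$ with
independent noise $\omega_j\sim\Nor(0,\tau^2)$. As in \cite{rasines2023}, the
variables
$$
X_j=\frac{V_j+\omega_j}{\sqrt{\sigma^2+\tau^2}}\qquad\text{and}\qquad
Y_j=\frac{V_j-\sigma^2\omega_j/\tau^2}{\sqrt{\sigma^2+\tau^2}}
$$
are independent. They satisfy \eqref{eq_model} with
$\delta=\sigma^2/(\sigma^2+\tau^2)$. The interval for $\beta_i$ has length at
most
$\sigma(\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1))\sqrt{1+\sigma^2/\tau^2}$.
This is the bound in Theorem~3.1 of \cite{kl2024}, now for an interval that
does not use the truncation set.

\subsection{Correlated units and unequal sample sizes}

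Exact coverage and the comparison with sample splitting do not require
independent units or a common value of $\delta$. We do not claim the oracle
inequality in this generality.

\begin{proposition}\label{prop_corr}
Let $X\sim\Nor(\theta,\Sigma_1)$ and $Y\sim\Nor(\theta,\Sigma_2)$ be
independent vectors in $\R^{Nd}$ with known positive definite covariance
matrices. For each outcome $m$, each $w\in\R^{Nd}\setminus\{0\}$ and
$0<\alpha_1<\alpha_2<1$, there is an interval for $w'\theta$ whose coverage
conditional on $\{\hat m=m\}$ is $\alpha_2-\alpha_1$ under every anonymous
rule, and whose length is at most
$\sqrt{w'\Sigma_2w}\,(\Phi^{-1}(\alpha_2)-\Phi^{-1}(\alpha_1))$.
\end{proposition}

\section{Examples}
\label{sec_examples}

The rule in Theorem~\ref{th_tight} is difficult because the selected scores
form two distant clusters. Convex selection events do not behave like this.
For them, $N$ plays no role and the oracle inequality holds conditionally.

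\begin{proposition}\label{prop_convex}
In model \eqref{eq_model}, fix an anonymous rule, $\theta$, an outcome $m$ and
$\ell\in\M$, and set $A=\{j:m_j=\ell\}$. Assume that
$x_A\mapsto\E_\theta\,p_m(x_A,X_{A^c})$ is log-concave. Let $n_q$ be the
number of $j\in A$ with $\theta_j\in q+[0,1)^d$. For $\varepsilon>0$ and
$\alpha\in(0,1)$, we then have
$$
\E^m_\theta\sum_{i\in A}\left(\hat\mu_{i,\alpha}-\mu^*_{i,\alpha}\right)^2
~\le~\varepsilon|A|+C\sum_qn_q^{\delta+\varepsilon},
$$
where $C$ depends only on $\varepsilon$, $\alpha$, $d$ and $\delta$.
\end{proposition}

The assumption holds whenever $p_m$ is log-concave, because marginals of
log-concave functions are log-concave \citep{prekopa1973}. The statistician
need not know whether it holds, since the interval is the same in either case.

\subsection{Screening and the file drawer}

Let $d=1$ and let there be a single label. If the rule keeps the $n$ largest
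scores, or the scores above a threshold, then $p_m$ is the indicator of a
convex set. For the one-sided Benjamini--Hochberg procedure, $p_m$ is the
indicator of $\{\min_{j\in A}x_j\geq c\}$, for a constant $c$ that depends on
$|A|$, multiplied by a function of $x_{A^c}$. Proposition~\ref{prop_convex}
applies in all three cases. For bounded means, the intervals thus approach
those of the oracle, on average, whenever $|A|\to\infty$, however small the
selected fraction is.

In the file-drawer model, studies are published independently with probability
$p(X_j)$, and the published ones are replicated. Our intervals can be computed
without knowing $p$, $N$ or any unpublished result. For a fixed function $p$
that does not vanish almost everywhere, and for bounded means,
$\E_\theta\hat n$ is of order $N$. Hence \eqref{eq_limit} holds without any
condition on the shape of $p$.

\subsection{Model selection in parallel regressions}

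Let $V_1,\dots,V_N$ be independent Gaussian response vectors in $\R^n$ with
arbitrary means and known covariance $\sigma^2I_n$. Each is regressed on the
same $n\times d$ design of full column rank. Take the coordinates of $V_j$ in
an orthonormal basis of the column space, and randomize them as in
Section~\ref{subsec_rand}. This gives \eqref{eq_model}. Let the label of a
response be its selected model together with the signs, with label $0$ for the
empty model. Each coefficient in the projection of the mean on that model is a
known multiple of $\eta'\theta_j$ for some unit vector $\eta$, and the
coefficients can be treated one at a time.

If the Lasso is applied to each randomized response with the same fixed but
undisclosed penalty, the selection event is a polyhedron \citep{lee2016}, and
Proposition~\ref{prop_convex} applies. If the penalty is tuned on all of
$X_1,\dots,X_N$ jointly, or if a blinded analyst revises the models by hand,
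the selection event may be intractable. As long as the overall rule is
anonymous, Theorems~\ref{th_exact} and~\ref{th_oracle} still apply.

\section{Discussion}
\label{sec_discussion}

Sample splitting allows arbitrary selection, and data carving gives shorter
intervals. When many similar Gaussian problems are analyzed together, one can
have both, at the price of concealing which problem is which during selection.
The resulting intervals are exact and never longer than split intervals, and
they approach the carved intervals when sufficiently many units are selected.

Several limitations should be kept in mind. Anonymity rules out the use of
prior knowledge about individual units, and nothing is gained for a unit that
shares its label with no other unit. We have assumed Gaussian data with known
variances. The constants in the oracle inequality depend on $d$ and were not
optimized, so the result does not quantify the gain for small $N$ or cover a
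single high-dimensional regression. Finally, Theorem~\ref{th_exact}(iii) and
Theorem~\ref{th_tight} concern exact bounds. We have not determined whether
conservative procedures can match the oracle below the threshold $N^\delta$.

\begin{appendices}

\section{Proofs}

We begin with the conditional distributions and with three propositions on
which the theorems rest. We then derive the results of the main text. The
three propositions are proved in
Sections~\ref{sec_slope}--\ref{sec_pivot}, and Section~\ref{sec_aux} contains
auxiliary lemmas. The letter $C$ denotes constants that may change from line
to line.

Put $W_j=rY_j\sim\Nor(r\theta_j,rI_d)$. These vectors are independent of
$(X,\hat m)$. Under $\PP^m_\theta$, the density of $(X,S)$ is proportional to
\begin{equation}\label{eq_density}
p_m(x)\,e^{-\|x\|^2/2}\prod_{j=1}^Nk(s_j-x_j)\,e^{\theta_j's_j}.
\end{equation}
Let $G$ consist of the unordered collections $\{X_j:m_j=\ell\}$, $\ell\in\M$,
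and of the individual vectors $X_j$ with $m_j=0$. By anonymity, the factor in
front of the product in \eqref{eq_density} is a function of $G$. Sum
\eqref{eq_density} over the arrangements that are compatible with $G$. The sum
factorizes over the labels, and only the factor for the label $m_i$ involves
$s_i$. Moreover,
$k(s_i-x_i)=k(s_i^\perp-x_i^\perp)\exp(-(\eta's_i-\eta'x_i)^2/(2r))$. This
gives the first of the identities
\begin{equation}\label{eq_cond}
\PP^m_\theta(Z_i\le z\,|\,G,S_{-i},S_i^\perp)=\hat F_{i,\mu_i}(z),\qquad
\PP^m_\theta(Z_i\le z\,|\,S_{-i},S_i^\perp)=F^*_{i,\mu_i}(z).
\end{equation}
The second follows by integrating \eqref{eq_density} over $x$. In particular,
$\hat F_{i,\mu_i}(Z_i)$ and $F^*_{i,\mu_i}(Z_i)$ are uniformly distributed
under $\PP^m_\theta$.

The first proposition is a version of Proposition~A.1 of \cite{kl2024} for
arbitrary mixing measures. We need it for discrete measures and give a
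separate proof. It uses the Neyman--Pearson comparison of carving and
splitting, as in \cite{fithian2017}.

\begin{proposition}\label{prop_slope}
For $\nu$ as in \eqref{eq_F}, $z\in\R$ and $t<t'$, we have
$$
\Phi^{-1}(F^\nu_{t'}(z))~\le~\Phi^{-1}(F^\nu_t(z))-\sqrt r\,(t'-t).
$$
The inequality is strict unless $\nu$ is concentrated at one point.
\end{proposition}

Since $F^\nu_t(z)$ is continuous in $t$, it follows that $t\mapsto F^\nu_t(z)$
is a decreasing bijection from $\R$ onto $(0,1)$.

In view of \eqref{eq_cond}, Theorem~\ref{th_oracle} says that $G$ is of little
help in predicting $S_i$ once $S_{-i}$ is known. The difficulty is that
nothing is known about the dependence between the units after selection. We
therefore argue conditionally on $X$, where the rule plays no role. We reveal
even more than $G$, in such a way that the best prediction becomes an explicit
ratio of two sums. Given $X$, these sums have independent terms, and their
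means can be matched by sums that involve only $S_{-i}$. This leads to the
following result.

\begin{proposition}\label{prop_core}
Fix an anonymous rule, $\theta$ and $m$. Let $J$ be a set of units with a
common label in $\M$, and assume that $\|\theta_j-q\|\le\sqrt d$ for some
$q\in\R^d$ and all $j\in J$. For $a\in\R^d$ and $R\geq1$, put
$$
T=\sum_{j\in J}e^{2\sqrt d\,\|X_j-a\|}\,\one\{\|X_j-a\|>R\}.
$$
For every Borel function $g:\R^d\to[0,1]$, we then have
$$
\sum_{i\in J}\E^m_\theta\left(\E^m_\theta[g(S_i)\,|\,G,S_{-i}]
-\E^m_\theta[g(S_i)\,|\,S_{-i}]\right)^2
~\le~e^{CR}\left(e^{R^2/(2r)}+\E^m_\theta T\right),
$$
where $C$ depends only on $d$ and $\delta$.
\end{proposition}

For $n$ scores with Gaussian tails, the expectation of $T$ is roughly
$ne^{-R^2/2}$. The two terms in the bound are then balanced at
$R^2=2(1-\delta)\log n$, where both equal $n^\delta$. The third proposition
carries this out and passes from predictions to $p$-values.

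\begin{proposition}\label{prop_pivot}
Fix an anonymous rule, $\theta$, $\ell\in\M$ and $q\in\mathbb Z^d$, and set
$J=\{j:\hat m_j=\ell,\ \theta_j\in q+[0,1)^d\}$. Let $\E$ stand for
$\E_\theta$ or for one of the $\E^m_\theta$. Assume that, for some $n\geq1$
and $a\in\R^d$,
\begin{equation}\label{eq_tail}
\E\sum_{j\in J}e^{v\|X_j-a\|}~\le~n\,e^{2\sqrt d\,v+v^2/2}
\qquad\text{for all }v\geq0.
\end{equation}
Then, with $C$ depending only on $d$, $\delta$ and $M$,
$$
\E\sum_{i\in J}\Delta_i~\le~Ce^{C\sqrt{\log n}}\sqrt{n^\delta\,\E|J|}+1.
$$
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th_exact}]
We have $t<\hat\mu_{i,\alpha}$ if and only if $\hat F_{i,t}(Z_i)>1-\alpha$.
Since $\hat F_{i,\mu_i}(Z_i)$ is uniform, (i) follows. For (ii), use
Proposition~\ref{prop_slope} with $t=\hat\mu_{i,\alpha_1}$ and
$t'=\hat\mu_{i,\alpha_2}$, and note that $\hat\nu_i$ has an atom at $\eta'X_j$
for each $j\in A$.

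For (iii), fix $t$ and put $\psi=\one\{\tilde\mu>t\}$ and
$\hat\psi=\one\{\hat\mu_{i,\alpha}>t\}$. We keep $m$ fixed and regard $G$,
$\psi$ and $\hat\psi$ as functions of $(X,Y)$ in the unconditional model. Let
$\mathcal H=\sigma(G,S_{-i},S_i^\perp)$. For an event $\Gamma\in\sigma(G)$,
the rule that returns $m$ on $\Gamma$ and $(0,\dots,0)$ otherwise is
anonymous. Hence $\E_\vartheta[(\psi-\alpha)\one_\Gamma]=0$ for every
$\vartheta$ with $\eta'\vartheta_i=t$. These parameters form a full
exponential family with complete sufficient statistic $(S_{-i},S_i^\perp)$. It
follows that
$\E_\vartheta[(\psi-\alpha)\one_\Gamma\,|\,S_{-i},S_i^\perp]=0$ almost surely.
Because $\Gamma$ was arbitrary, $\E_\vartheta[\psi\,|\,\mathcal H]=\alpha$.
By (i), the same is true for $\hat\psi$.

Now put $u=\mu_i-t$, and obtain $\vartheta$ from $\theta$ by replacing
$\theta_i$ with $\theta_i-u\eta$. The likelihood ratio
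$d\PP_\theta/d\PP_\vartheta$ is proportional to $e^{uZ_i}$. Also,
$\hat\psi=\one\{Z_i>z_0\}$ for an $\mathcal H$-measurable $z_0$. If $u>0$,
then $(\hat\psi-\psi)(e^{uZ_i}-e^{uz_0})\geq0$, and therefore
$$
\E_\vartheta[(\hat\psi-\psi)e^{uZ_i}\,|\,\mathcal H]~\geq~
e^{uz_0}\,\E_\vartheta[\hat\psi-\psi\,|\,\mathcal H]~=~0.
$$
Multiplying by the $\mathcal H$-measurable variable $p_m(X)$ and taking
expectations gives $\E^m_\theta\hat\psi\geq\E^m_\theta\psi$. For $u<0$, the
inequalities are reversed. These are the two claims in (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_oracle}]
If $\theta_j\in q+[0,1)^d$, then $\E_\theta\|X_j-q\|\le2\sqrt d$. By
Lemma~\ref{le_conc}, condition \eqref{eq_tail} therefore holds for $\E_\theta$
with $a=q$ and $n=N_q$, for each label and each $q$ with $N_q\geq1$. Sum the
bound of Proposition~\ref{prop_pivot} over these pairs $(\ell,q)$, use
$e^{C\sqrt{\log n}}=O(n^{\varepsilon/2})$, and apply the Cauchy--Schwarz
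inequality. This gives
$$
\E_\theta\sum_{i:\hat m_i\neq0}\Delta_i~\le~
C\sqrt{b_\varepsilon(\theta)\,\E_\theta\hat n}+b_\varepsilon(\theta).
$$
If $b_\varepsilon(\theta)\le\E_\theta\hat n$, this implies
\eqref{eq_oracle_p}. Otherwise, \eqref{eq_oracle_p} follows from
$\Delta_i\le1$.

Next, use Lemma~\ref{le_end} with $\varepsilon/2$, and then
\eqref{eq_oracle_p} with the value of $M$ provided by that lemma. The
left-hand side of \eqref{eq_oracle_mu} is at most
$(\varepsilon/2)\E_\theta\hat n+C\sqrt{b_\varepsilon(\theta)\E_\theta\hat n}$,
which in turn is at most
$\varepsilon\E_\theta\hat n+C^2b_\varepsilon(\theta)/(2\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_tight}]
Write $\kappa=\kappa_N$ and $\eta=\eta_\ell$. We have
$\E_0\hat n=2N\Phi(-\kappa)=N^{\delta-o(1)}$. Integrating the inequalities in
Theorem~\ref{th_exact}(iii) over $t$ shows that $\hat\mu_{i,\alpha}$ has the
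smallest conditional mean absolute error among rule-free exact
$\alpha$-bounds. Let $\PP'$ and $\E'$ refer to $\theta=0$, conditional on
$\{\hat m_1=\ell\}$. Because the units are exchangeable, it suffices to show
that
\begin{equation}\label{eq_goal}
\E'|\hat\mu_{1,\alpha}|\to e_\alpha\qquad\text{and}\qquad
\E'|\mu^*_{1,\alpha}|\to e_\alpha/2.
\end{equation}
Both bounds have uniformly bounded fourth moments by Lemma~\ref{le_end}, so it
is enough to identify their limits in probability.

Put $\xi_j=\eta'X_j$, $s=\sign\xi_1$, $\rho=|\xi_1|-\kappa$ and
$\mu^\circ=\eta'Y_1+\Phi^{-1}(\alpha)/\sqrt r$. Under $\PP'$, the variables
$s$, $\rho$, $Y_1$ and $(X_j,Y_j)_{j\geq2}$ are independent, $s$ is uniform on
$\{-1,1\}$, and $\PP'(\rho>x)\le e^{-\kappa x}$. Set
$H(t)=\Phi(\sqrt r(\eta'Y_1-t))$, so that $H(\mu^\circ)=1-\alpha$. By
\eqref{eq_F}, $F^\nu_t(Z_1)$ is the mean of
\begin{equation}\label{eq_integrand}
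y~\mapsto~\Phi\left((\xi_1-y)/\sqrt r+\sqrt r\,(\eta'Y_1-t)\right)
\end{equation}
under the probability measure proportional to $e^{ty}\nu(dy)$.

The measure $\nu_1^*$ is proportional to $\phi(y)\one\{|y|>\kappa\}dy$. Fix
$t\neq0$. Under the tilted measure, $y-\kappa\sign t$ tends to zero in
probability. Hence $F^*_{1,t}(Z_1)$ equals $H(t)+o_P(1)$ if $st>0$, and it
equals $\one\{t<0\}+o_P(1)$ if $st<0$. By monotonicity in $t$,
$$
\mu^*_{1,\alpha}=\mu^\circ\,\one\{s\mu^\circ>0\}+o_P(1).
$$
This gives the second limit in \eqref{eq_goal}.

For the first limit, we show that the conditioning reveals $s$. Let $\hat s$
be the sign of
$$
\sum_{j:\hat m_j=\ell}\sign\xi_j-\sum_{j\geq2:\hat m_j=\ell}\sign(\eta'S_j),
$$
with $\hat s=1$ if this difference is zero. It is a function of
$(\hat m,G,S_{-1})$. We have $\hat s=s$ outside the event $\Omega$ that some
$j\geq2$ satisfies $|\xi_j|>\kappa$ and $\sign(\eta'S_j)\neq\sign\xi_j$. Since
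$1+1/r=1/(1-\delta)$,
$$
\PP'(\Omega)~\le~2N\Phi(-\kappa)\Phi(-\kappa/\sqrt r)
~\le~Ne^{-\kappa^2/(2(1-\delta))}~\le~e^{-\kappa(\log N)^{1/4}/2}.
$$
Now $|\xi_1-\hat s\kappa|\le\rho+2\kappa\one_\Omega$, and $\Omega$ is
independent of $\rho$. Thus $\E'e^{v|\xi_1-\hat s\kappa|}\to1$ for each
$v\geq0$. By \eqref{eq_density} with $\theta=0$, the normalized measure
$\bar\nu=\hat\nu_1/\hat\nu_1(\R)$ is the conditional distribution of $\xi_1$
given $(\hat m,G,S_{-1},S_1^\perp)$. The variable
$\int e^{v|y-\hat s\kappa|}\bar\nu(dy)$ is at least one and its mean tends to
one, so it tends to one in probability. Use this together with
$|x|e^{tx}\le e^{(|t|+1)|x|}-1$ and $|e^{tx}-1|\le e^{|t||x|}-1$. It follows
that, for fixed $t$, the mean of $|y-\hat s\kappa|$ under the tilted version
of $\bar\nu$ is $o_P(1)$. The same then holds for the mean of $|y-\xi_1|$.
Because $\Phi$ is Lipschitz, \eqref{eq_integrand} gives
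$\hat F_{1,t}(Z_1)=H(t)+o_P(1)$. Hence
$\hat\mu_{1,\alpha}=\mu^\circ+o_P(1)$, which proves the first limit in
\eqref{eq_goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_corr}]
In this proof only, put $r=1/(w'\Sigma_2w)$, $H=\Sigma_2\Sigma_1^{-1}$ and
$v^\perp=v-r\Sigma_2ww'v$. Set $Z=rw'(Y+HX)$ and $V=(Y+HX)^\perp$. Then
\begin{align*}
\theta'\Sigma_1^{-1}X+\theta'\Sigma_2^{-1}Y&=(w'\theta)Z+\theta'\Sigma_2^{-1}V,\\
Y'\Sigma_2^{-1}Y&=(Z-rw'HX)^2/r+(V-(HX)^\perp)'\Sigma_2^{-1}(V-(HX)^\perp).
\end{align*}
As for \eqref{eq_cond}, the conditional c.d.f.\ of $Z$ given $\hat m=m$, $G$
and $V$ is therefore $F^\nu_{w'\theta}$. Here each arrangement $x$ that is
compatible with $G$ contributes to $\nu$ the mass
$$
\exp\left(-x'\Sigma_1^{-1}x/2
-(V-(Hx)^\perp)'\Sigma_2^{-1}(V-(Hx)^\perp)/2\right)
$$
at the point $rw'Hx$. This measure involves neither $\theta$ nor the rule. Now
argue as for Theorem~\ref{th_exact}(i) and (ii).
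\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_convex}]
Hold $\theta_{A^c}$ fixed. Under $\PP^m_\theta$, the density of $X_A$ is
proportional to $p(x_A)e^{-\|x_A-\theta_A\|^2/2}$, where $p$ is log-concave,
symmetric in the units and free of $\theta_A$. The Jacobian of the map
$\theta_A\mapsto\E^m_\theta X_A$ is the covariance matrix of $X_A$. By
Lemma~\ref{le_conc}, this map is 1-Lipschitz. Interchanging $\theta_j$ and
$\theta_l$ for $j,l\in A$ interchanges the means of $X_j$ and $X_l$, and hence
$$
\|\E^m_\theta X_j-\E^m_\theta X_l\|~\le~\|\theta_j-\theta_l\|.
$$
For a cube with $n_q\geq1$, choose $l\in A$ with $\theta_l$ in that cube and
set $a=\E^m_\theta X_l$. Each $j\in A$ with $\theta_j$ in the cube then
satisfies $\E^m_\theta\|X_j-a\|\le2\sqrt d$. So Lemma~\ref{le_conc} gives
\eqref{eq_tail} for $\E^m_\theta$ with $n=n_q$. The rest is as in the proof of
Theorem~\ref{th_oracle}.
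\end{proof}

\subsection{Proof of Proposition~\ref{prop_slope}}
\label{sec_slope}

Let $Q_t$ be the distribution of an independent pair $(\xi,W)$, where the
distribution of $\xi$ is proportional to $e^{ty}\nu(dy)$ and
$W\sim\Nor(rt,r)$. Then $F^\nu_t(z)=Q_t(\xi+W\le z)$. With $u=t'-t$, the
likelihood ratio $dQ_{t'}/dQ_t$ equals $ce^{u(\xi+W)}$ for a constant $c>0$.
Put $b=\Phi^{-1}(F^\nu_t(z))$ and $w=rt+\sqrt r\,b$. The events $\{W\le w\}$
and $\{\xi+W\le z\}$ have the same probability under $Q_t$. Therefore
\begin{align*}
\Phi(b-\sqrt r\,u)-F^\nu_{t'}(z)
&=Q_{t'}(W\le w)-Q_{t'}(\xi+W\le z)\\
&=c\int\left(\one\{W\le w\}-\one\{\xi+W\le z\}\right)
\left(e^{u(\xi+W)}-e^{uz}\right)dQ_t.
\end{align*}
The integrand is non-negative. It vanishes almost surely only if the two
events coincide almost surely, and this requires $\xi=z-w$ almost surely.
\qed

\subsection{Proof of Proposition~\ref{prop_core}}

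All expectations are taken under $\PP^m_\theta$. We may assume that
$|J|\geq2$, since the left-hand side is at most $|J|$. For all $j$, replace
$X_j$ by $X_j-a$, $W_j$ by $W_j-rq$ and $\theta_j$ by $\theta_j-q$, and
translate $S_j$ and $g$ accordingly. The $\sigma$-fields in the statement do
not change. We now have $a=0$ and $\|\theta_j\|\le\sqrt d$ for $j\in J$. The
vectors $W_j\sim\Nor(r\theta_j,rI_d)$ are still independent of each other and
of $X$. The density of $X$ is proportional to
$h(x)\exp(\sum_j\theta_j'x_j)$ for a function $h$ that is symmetric in the
units of $J$. Fix $i\in J$. The density of $(X,S_{-i})$ is proportional to
\begin{equation}\label{eq_dens2}
h(x)\,e^{\theta_i'x_i}\prod_{j\neq i}k(s_j-x_j)\,e^{\theta_j's_j}.
\end{equation}

\medskip\noindent\emph{Step 1: A finer conditioning.}
Put $c(x)=\exp(-(\|x\|+1)^2/(2r))$, so that $c(x)\le k(s-x)$ for $\|s\|\le1$.
For $j\in J\setminus\{i\}$, let $D_j$ be Bernoulli variables that are
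independent given the data, with success probabilities
$$
\one\{\|S_j\|\le1\}\,c(X_j)/k(S_j-X_j).
$$
Set $D_i=1$ and $\Pi=\{j\in J:D_j=1\}$. Let $\mathcal K$ be generated by
$\Pi$, $S_{-i}$, $(X_j)_{j\notin\Pi}$ and the unordered collection
$\{X_j:j\in\Pi\}$. Then $\mathcal K$ contains $\sigma(G,S_{-i})$.

Multiply \eqref{eq_dens2} by the conditional probability of $\{\Pi=B\}$, where
$i\in B\subseteq J$. The result is
$$
\frac{e^{\theta_i'x_i}}{c(x_i)}\;\Big[h(x)\prod_{j\in B}c(x_j)\Big]
$$
times a function of $s_{-i}$ and $(x_j)_{j\notin B}$. The bracket is symmetric
in the units of $B$. Given $\mathcal K$, the vector $X_i$ is thus drawn from
the collection $\{X_j:j\in\Pi\}$ with weights proportional to
$e^{\theta_i'x}/c(x)$. Moreover, $W_i$ is independent of $(\mathcal K,X_i)$.
With $\bar g(x)=\E g(x+W_i)$, we obtain
$$
\E[g(S_i)\,|\,\mathcal K]=\frac{U(g)}{U(1)},\qquad\text{where }
U(g)=\sum_{j\in J}U_j(g),\quad
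U_j(g)=D_j\frac{e^{\theta_i'X_j}}{c(X_j)}\,\bar g(X_j).
$$

\medskip\noindent\emph{Step 2: A matching function of $S_{-i}$.}
The density of $W_j$ is
$(2\pi r)^{-d/2}k(w)\exp(\theta_j'w-r\|\theta_j\|^2/2)$. For
$j\in J\setminus\{i\}$, this gives
$$
\E[D_j\,|\,X]=\lambda_j\,c(X_j)\,e^{-\theta_j'X_j},\qquad
\lambda_j=(2\pi r)^{-d/2}e^{-r\|\theta_j\|^2/2}
\int_{\|s\|\le1}e^{\theta_j's}\,ds.
$$
The numbers $\lambda_j$ lie between two positive constants. Define
$V(g)=\sum_{j\in J\setminus\{i\}}V_j(g)$, where
$$
V_j(g)=\lambda_j\,e^{r(\|\theta_j\|^2-\|\theta_i\|^2)/2}\,
e^{(\theta_i-\theta_j)'S_j}\,g(S_j).
$$
The exponential factors turn the density of $W_j$ into that of $W_i$. Hence,
for $j\in J\setminus\{i\}$,
\begin{equation}\label{eq_match}
\E[U_j(g)\,|\,X]~=~\E[V_j(g)\,|\,X]~=~
\lambda_j\,e^{(\theta_i-\theta_j)'X_j}\,\bar g(X_j)~=:~H_j(g).
\end{equation}
The ratio $V(g)/V(1)$ is a function of $S_{-i}$. (It also involves the fixed
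parameter $\theta$, which is harmless here.) Conditional expectations are
orthogonal projections, and so
\begin{equation}\label{eq_proj}
\begin{split}
\E\left(\E[g(S_i)\,|\,G,S_{-i}]-\E[g(S_i)\,|\,S_{-i}]\right)^2
&\le\E\left(\E[g(S_i)\,|\,\mathcal K]-\E[g(S_i)\,|\,S_{-i}]\right)^2\\
&\le\E\left(\frac{U(g)}{U(1)}-\frac{V(g)}{V(1)}\right)^2.
\end{split}
\end{equation}

\medskip\noindent\emph{Step 3: Comparing the ratios given $X$.}
Let $I=\{j\in J\setminus\{i\}:\|X_j\|\le R\}$ and
$H(g)=\sum_{j\in I}H_j(g)$. Suppose first that
\begin{equation}\label{eq_good}
\|X_i\|\le R\qquad\text{and}\qquad T\le|J|/4.
\end{equation}
Then $|I|\geq|J|-1-T\geq|J|/4$, and therefore $H(1)\geq e^{-CR}|J|$. Put
$\Lambda=\exp(CR+R^2/(2r))$. For $C$ large enough, we have $U_i(1)\le\Lambda$
and, for $j\in I$,
$$
\E[U_j(1)^2\,|\,X]=\frac{\lambda_je^{(2\theta_i-\theta_j)'X_j}}{c(X_j)}
\le\Lambda,\qquad\E[V_j(1)^2\,|\,X]\le e^{CR}\le\Lambda.
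$$
Given $X$, the pairs $(S_j,D_j)$ are independent. So $\sum_{j\in I}U_j(g)$ has
conditional mean $H(g)$ and conditional variance at most $|J|\Lambda$, and
likewise with $1$ in place of $g$. By \eqref{eq_match}, the remaining terms
satisfy $\E[\sum_{j\in J\setminus I}U_j(1)\,|\,X]\le\Lambda+CT$. Apply
Lemma~\ref{le_ratio}, together with $0\le U_j(g)\le U_j(1)$ and the inequality
$\min\{1,x+y\}^2\le2x^2+2y$ for $x,y\geq0$. This gives
$$
\E\left[\left(\frac{U(g)}{U(1)}-\frac{H(g)}{H(1)}\right)^2\,\Big|\,X\right]
~\le~\frac{8|J|\Lambda}{H(1)^2}+\frac{4(\Lambda+CT)}{H(1)}
~\le~\frac{e^{CR}(\Lambda+T)}{|J|}.
$$
The same bound holds with $V$ in place of $U$, by the same argument.

If \eqref{eq_good} fails, the squared difference of the two ratios in
\eqref{eq_proj} is at most $1\le\one\{\|X_i\|>R\}+4T/|J|$. In all, the
right-hand side of \eqref{eq_proj} is at most
$e^{CR}(\Lambda+\E T)/|J|+\PP^m_\theta(\|X_i\|>R)$. Summing over $i\in J$, and
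using $\sum_{i\in J}\one\{\|X_i\|>R\}\le T$, completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop_pivot}}
\label{sec_pivot}

Put $R=1+\sqrt{2(1-\delta)\log n}$ and $L=C_1R$, where $C_1\geq1$ is a large
constant that depends only on $d$, $\delta$ and $M$. Note that
$\log n\le CR^2$, and that \eqref{eq_tail} with $v=0$ gives $\E|J|\le n$. For
$i\in J$, let $\hat f_i$ and $f^*_i$ be the conditional densities of $S_i$
given $(\hat m,G,S_{-i})$ and given $(\hat m,S_{-i})$, respectively.

\medskip\noindent\emph{Step 1: The densities are close in $L^2$.}
Using \eqref{eq_tail} with $v=R+2\sqrt d$, we see that the variable $T$ of
Proposition~\ref{prop_core} satisfies
$$
\E T~\le~e^{-R^2}\,\E\sum_{j\in J}e^{(R+2\sqrt d)\|X_j-a\|}
~\le~n\,e^{-R^2/2+CR}~\le~e^{CR}n^\delta.
$$
Because $(1-\delta)/r=\delta$, we also have $e^{R^2/(2r)}\le e^{CR}n^\delta$.
Apply Proposition~\ref{prop_core} for each outcome $m$, and average over $m$
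in case $\E=\E_\theta$. For each fixed $g:\R^d\to[0,1]$, this gives
$$
\E\sum_{i\in J}\Big(\int g\,(\hat f_i-f_i^*)\Big)^2~\le~e^{CR}n^\delta.
$$
Let $\chi_i(\omega)$ be the difference of the characteristic functions of
$\hat f_i$ and $f_i^*$. The choices $g(s)=(1+\cos\omega's)/2$ and
$g(s)=(1+\sin\omega's)/2$ show that
$\E\sum_{i\in J}|\chi_i(\omega)|^2\le8e^{CR}n^\delta$ for each $\omega$. Both
densities are convolutions with the distribution of $W_i$, so that
$|\chi_i(\omega)|\le2e^{-r\|\omega\|^2/2}$. Use the first bound for
$\|\omega\|\le L$ and the second for $\|\omega\|>L$. By Plancherel's theorem,
and for $C_1$ large,
\begin{equation}\label{eq_L2}
\E\sum_{i\in J}\|\hat f_i-f_i^*\|_2^2~\le~CL^de^{CR}n^\delta+Cne^{-rL^2/2}
~\le~CL^de^{CR}n^\delta.
\end{equation}

\medskip\noindent\emph{Step 2: From densities to $p$-values.}
From now on, measure each $S_i$ from the origin $a+rq$ and translate the
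densities accordingly. This does not affect \eqref{eq_L2}. The vector $W_i$ is
independent of $(X,\hat m)$. Hence \eqref{eq_tail} and Lemma~\ref{le_conc}
give $\E\sum_{i\in J}e^{v\|S_i\|}\le ne^{C(v+v^2)}$ for $v\geq0$. For $C_1$
large, it follows that
\begin{equation}\label{eq_Stail}
5\,\E\sum_{i\in J}e^{2M\|S_i\|}\one\{\|S_i\|>L\}
~\le~5e^{-RL}\,\E\sum_{i\in J}e^{(2M+R)\|S_i\|}~\le~5e^{-RL+CR^2}~\le~1.
\end{equation}

Fix $m$ and $i\in J$. By \eqref{eq_F} and \eqref{eq_cond}, with $u=t-\mu_i$,
the value $\hat F_{i,t}(Z_i)$ equals
$$
\int_{-\infty}^{\eta'S_i}e^{uy}\hat f_i(y\eta+S_i^\perp)\,dy~\Big/~
\int_{-\infty}^{\infty}e^{uy}\hat f_i(y\eta+S_i^\perp)\,dy,
$$
and $F^*_{i,t}(Z_i)$ is the same expression with $f_i^*$. These ratios do not
depend on the choice of origin. For $w$ orthogonal to $\eta$, put
$$
D(w)=\int e^{M|y|}\,|\hat f_i-f_i^*|(y\eta+w)\,dy,\qquad
K(w)=\int e^{-M|y|}\,\hat f_i(y\eta+w)\,dy.
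$$
Lemma~\ref{le_ratio} gives $\Delta_i\le2D(S_i^\perp)/K(S_i^\perp)$. Given
$(G,S_{-i})$, the functions $D$ and $K$ are fixed and $S_i$ has density
$\hat f_i$. Integrating first in the direction $\eta$ cancels $K$, so that
$$
\E^m_\theta\left[e^{-M|\eta'S_i|}\Delta_i\,\big|\,G,S_{-i}\right]
~\le~2\int e^{M\|s\|}\,|\hat f_i-f_i^*|(s)\,ds.
$$
On $\{\|s\|\le L\}$, we bound the last integral by the Cauchy--Schwarz
inequality. On the complement, we use $|\hat f_i-f_i^*|\le\hat f_i+f_i^*$ and
the fact that both are conditional densities of $S_i$. Since
$\Delta_i\le e^{ML}e^{-M|\eta'S_i|}\Delta_i+\one\{\|S_i\|>L\}$, we arrive at
$$
\E^m_\theta\Delta_i~\le~2e^{2ML}(2L)^{d/2}\,\E^m_\theta\|\hat f_i-f_i^*\|_2
+5\,\E^m_\theta\left[e^{2M\|S_i\|}\one\{\|S_i\|>L\}\right].
$$
Sum over $i\in J$, and average over $m$ in case $\E=\E_\theta$. By
\eqref{eq_L2}, \eqref{eq_Stail} and the Cauchy--Schwarz inequality,
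$\E\sum_{i\in J}\Delta_i\le e^{CR}\sqrt{n^\delta\,\E|J|}+1$. In view of the
choice of $R$, this is the claim. \qed

\subsection{Auxiliary results}
\label{sec_aux}

\begin{lemma}\label{le_ratio}
If $0\le a\le b$ and $0\le a'\le b'$ with $b,b'>0$, then
$$
\left|\frac ab-\frac{a'}{b'}\right|~\le~
\min\left\{1,\frac{|a-a'|+|b-b'|}{b'}\right\}.
$$
\end{lemma}
\begin{proof}
Both ratios lie in $[0,1]$, and their difference is
$(a/b)(b'-b)/b'+(a-a')/b'$.
\end{proof}

\begin{lemma}\label{le_end}
Fix $\alpha\in(0,1)$, an anonymous rule, $\theta$, $m$, and $i$ with
$m_i\neq0$. Under $\PP^m_\theta$, the fourth moments of
$\hat\mu_{i,\alpha}-\mu_i$ and $\mu^*_{i,\alpha}-\mu_i$ are at most a constant
$C_0$ that depends only on $\alpha$ and $\delta$. For each $\varepsilon>0$,
there are $M$ and $C$, depending only on $\varepsilon$, $\alpha$ and $\delta$,
such that
$$
\E^m_\theta\left(\hat\mu_{i,\alpha}-\mu^*_{i,\alpha}\right)^2
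~\le~\varepsilon+C\,\E^m_\theta\Delta_i.
$$
\end{lemma}
\begin{proof}
Write $\hat\mu$ and $\mu^*$ for the two bounds. By
Proposition~\ref{prop_slope}, we have, for every $t$,
\begin{equation}\label{eq_inv}
\sqrt r\,|\hat\mu-t|~\le~
\left|\Phi^{-1}(\hat F_{i,t}(Z_i))-\Phi^{-1}(1-\alpha)\right|,
\end{equation}
and likewise for $\mu^*$. For $t=\mu_i$, the first term on the right is
standard normal. This gives the moment bound.

Let $\zeta=\max\{|\hat\mu-\mu_i|,|\mu^*-\mu_i|\}$. Then
$\E^m_\theta[(\hat\mu-\mu^*)^2\one\{\zeta>M\}]\le4\E^m_\theta\zeta^4/M^2
\le8C_0/M^2$, which is at most $\varepsilon$ for suitable $M$. On
$\{\zeta\le M\}$, we have $|\hat F_{i,\mu^*}(Z_i)-(1-\alpha)|\le\Delta_i$. If
$\Delta_i\le\min\{\alpha,1-\alpha\}/2$, then \eqref{eq_inv} with $t=\mu^*$
gives $|\hat\mu-\mu^*|\le C\Delta_i$, because $\Phi^{-1}$ is Lipschitz on
compact subsets of $(0,1)$. Otherwise, $|\hat\mu-\mu^*|\le2M\le C\Delta_i$.
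The claim follows because $\Delta_i^2\le\Delta_i$.
\end{proof}

\begin{lemma}\label{le_conc}
Let the density of a random vector $U$ be proportional to
$p(u)e^{-\|u-\vartheta\|^2/2}$, where $p$ is log-concave. For every
1-Lipschitz function $f$ and all $v\in\R$, we have
$\E e^{v(f(U)-\E f(U))}\le e^{v^2/2}$. In particular, all eigenvalues of the
covariance matrix of $U$ are at most one.
\end{lemma}
\begin{proof}
For constant $p$, this is the Gaussian concentration inequality
\citep[Theorem~5.5]{boucheron2013}. In general, the distribution of $U$ is the
image of a standard Gaussian distribution under a 1-Lipschitz map, by the
contraction theorem of \cite{caffarelli2000}. For the last claim, take $f$
linear and let $v\to0$.
\end{proof}

\end{appendices}

\end{document}
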